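# On solving smoothed two-stage stochastic mixed-integer programs having fixed block dimensions in near-linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-stage stochastic programs having $n$ bounded mixed 0-1 first-stage variables, bounded mixed 0-1 recourse, and $S$ equally likely scenarios. For fixed block dimensions the known worst-case running time is of order $S^n$, and the problem is W[1]-hard in these dimensions. We show that the exponent drops to one, up to logarithmic factors, when the first-stage costs, the costs of the binary recourse variables, and the right-hand sides of the linking constraints are randomly perturbed. The matrices are not perturbed and may vary with the scenario. The recourse functions may be discontinuous or infinite. A decomposition-based vertex search (**DBVS**) algorithm finds an exact optimal solution with probability at least $1-3/\Gamma$ in $S\,\Gamma^{O(n)}$ arithmetic operations. Here $\Gamma$ bounds $\ln S$, the inverse noise level, an exponential of the block dimensions, and the magnitudes of the technology matrices, recourse costs, and linear programming multipliers. The algorithm does not certify optimality. We also give perturbed instances on which branch-and-bound with scenario-wise convex hull bounds needs about $S^{n/4}$ nodes or more, and show that the exponent $O(n)$ cannot be improved to $o(n)$ under a standard complexity hypothesis.

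**Key words.** Two-stage stochastic mixed-integer programs – Smoothed analysis – Decomposition – Fixed-parameter tractability

## 1. Introduction

In a two-stage stochastic program, a decision $x$ is fixed before the uncertain data are observed, and a recourse decision is then made in each scenario. With $S$ equally likely scenarios, and with the expected cost multiplied by $S$, the problem reads

$$\textbf{SMIP:}\quad \text{Minimize}\quad F(x)\equiv S\,c^Tx+\sum_{s=1}^S f_s(x) \tag{1a}$$

$$\text{subject to}\quad x\in X\equiv\{x\in[0,1]^n: Ax\ge a,\ x_j \text{ binary},\ \forall j\in I_2\}, \tag{1b}$$

where

$$f_s(x)=\text{minimum}\quad g_s^Ty+d_s^Tu \tag{1c}$$

$$\text{subject to}\quad W_sy+V_su\ge r_s-T_sx \tag{1d}$$

$$(y,u)\in Y_s,\quad y\in\{0,1\}^m. \tag{1e}$$

Each $Y_s$ is a polytope, and (1d) are the *linking constraints*. We put $f_s(x)=\infty$ if (1d)–(1e) has no solution. A point $x\in X$ is *feasible* if $F(x)<\infty$, and $F^*$ is the optimal value.

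Continuous first-stage variables combined with integer recourse make $F$ nonconvex and discontinuous. Carøe and Schultz [4] branch on $x$ and use Lagrangian bounds. Ahmed et al. [1] obtain a finite algorithm for pure integer recourse and a fixed technology matrix by branching along discontinuities. Sherali and Zhu [13] treat mixed-integer variables in both stages. They convexify each scenario over a hyperrectangle, observe that the resulting bound is exact at the vertices, and prove convergence in the limit. Later convergent methods use scaled cuts [15], ReLU Lagrangian cuts [9], or nonlinear multipliers [16].

The purpose of decomposition is to keep the effort roughly proportional to the number of scenarios. In the worst case this appears impossible. Brand et al. [3] solve the problem in time of order $S^n$ for bounded integer blocks of fixed size, and prove that it is W[1]-hard in the block dimensions. Del Pia [8] extends polynomial solvability to quadratic objectives. On the probabilistic side, Dey et al. [10] bound the branch-and-price tree for random packing programs whose variables are all binary. We know of no published bound for the general class (1), worst-case or probabilistic, in which the exponent of $S$ is independent of $n$.

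We prove such a bound in the smoothed model of Spielman and Teng [14]. The vectors $c$, $g_s$, and $r_s$ are random, and all other data are fixed. Norms are Euclidean. We make the following assumptions.

**A1.** The integer $\Gamma$ exceeds a suitable absolute constant. It bounds $\ln S$, $2^n$, the number of rows of $A$, each $\|T_s\|$, and $2^{m+\ell}$, where $\ell$ is the largest number of inequalities in (1d) and $Y_s$ together. Moreover, $|d_s^Tu|\le\Gamma$ on $Y_s$. In every basic feasible dual solution of the linear program obtained by fixing $y$, the multipliers of (1d) have norm at most $\Gamma$.

**A2.** The vectors $c,(r_1,g_1),\dots,(r_S,g_S)$ are independent. Each has a positive, twice continuously differentiable density $p$ with $|\nabla\ln p|\le\Gamma$ and $\|\nabla^2\ln p\|\le\Gamma^2$.

**A3.** $E\exp(|g_s|/\Gamma)\le 2$ for all $s$.

For example, A2 holds when independent logistic noise of scale $\sigma$ is added to arbitrary nominal data and $\Gamma\ge\sqrt{n+m+\ell}/\sigma$. Gaussian noise is covered in Corollary 1. We do not assume identically distributed scenarios, relatively complete recourse, or any nondegeneracy of the nominal problem.

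Our main result, Proposition 2, states that under A1–A3 a randomized algorithm solves SMIP exactly, with probability at least $1-3/\Gamma$, in $S\,\Gamma^{O(n)}$ operations. The algorithm evaluates $F$ only at vertices of its nodes, which is where the bound of [13] needs no convexification. It keeps a fixed number of the best nodes at each level. The central step of the proof shows that, at every scale, the near-optimal solutions occupy only a few nodes.

Several ingredients have precedents. Grill et al. [11] optimize a one-dimensional Brownian motion by dyadic refinement, counting near-optimal points with Brownian meanders. Kim and Pollard [12] describe the Brownian-type fluctuations of sums of random step functions. Partitioning by randomly sampled hyperplanes follows Clarkson and Shor [6]. Isolating an optimum by random costs goes back to work such as that of Beier and Vöcking [2], and Proposition 6 uses the contact-set argument behind Jensen's lemma [7].

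Section 2 presents the algorithm and the main result, and Section 3 gives the probabilistic analysis. Section 4 contains two examples that yield the lower bounds. Section 5 concludes the paper.

## 2. Decomposition-based vertex search algorithm (DBVS)

Consider one scenario, drop its index, and write $b=r-Tx$. We call a binary vector $y$ a *pattern*. Its *cost* at $b$ is the optimal value of (1c)–(1e) with $y$ fixed.

By linear programming duality, the set on which this cost is finite is either empty or described by inequalities

$$\nu^Tb\le\beta,\qquad \nu\ge0,\quad|\nu|=1. \tag{2}$$

On that set, the cost is a maximum of affine functions of $b$, called *pieces*, whose gradients have norm at most $\Gamma$. Each inequality (2), labeled by its pattern, is a *wall*. By A1, a scenario has at most $\Gamma$ walls and $\Gamma$ pieces, and these can be listed in $\Gamma^{O(1)}$ operations.

The *breaks* of the scenario are the hyperplanes of its walls, together with the hyperplanes on which two pieces with different gradients agree. There are at most $\Gamma^2$ breaks. We transfer these objects to $x$-space through $b=r-Tx$, where each break is almost surely a hyperplane or empty. Faces of hyperplane arrangements are taken to be relatively open.

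Let $y(x)$ be the lexicographically first optimal pattern at $x$, if there is one. A wall is *binding* at $x$ if $x$ lies on it and it belongs to $y(x)$. It is *firm* at $x$ if, in addition, every other pattern costs at least $\tau\equiv\Gamma^{-2}$ more at $x$. A wall *crosses* a segment if it meets the segment in exactly one point.

**Proposition 1.** *(a) The function $f$ is lower semicontinuous. On each face of the arrangement of its breaks, either $f\equiv\infty$, or $y(x)$ is constant and $f$ is affine.*

*(b) If no wall crosses a given segment at a point where it is binding, then on that segment $f$ is either identically $\infty$ or $\Gamma^2$-Lipschitz.*

*Proof.* The function $f$ is a minimum of finitely many closed polyhedral functions. The set of feasible patterns and the order of the pieces are constant on each face. This gives (a).

For (b), take a point $x$ of the segment with $f(x)<\infty$. The pattern $y(x)$ stays feasible near $x$ on the segment, and patterns that are infeasible at $x$ stay infeasible nearby. Each cost is $\Gamma^2$-Lipschitz on its domain. Hence $|f(z)-f(x)|\le\Gamma^2|z-x|$ for nearby points $z$ of the segment. The set where $f$ is finite is therefore open and closed in the segment, and (b) follows. □

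The *hyperplanes of $X$* are those of $Ax\ge a$ together with $x_j=0$ and $x_j=1$ for all $j$. By Proposition 1(a), the minimum of $F$ over the feasible points of a closed cube is attained at a vertex of the arrangement formed by the hyperplanes of $X$, those of the cube, and the breaks that meet the cube. Evaluating $F$ at all these vertices will be called *enumeration*.

The algorithm uses two absolute constants, $C_0\ge5$ and $C_0'$, which are fixed in Section 3. Let $\delta_0$ be the largest power of $1/2$ not exceeding $\Gamma^{-C_0}$, and let $H=\Gamma^{C_0'}$. If $S\le1/\delta_0$, enumeration solves SMIP in $\Gamma^{O(n)}$ operations, so assume otherwise. Define

$$\delta_i=2^{-i}\delta_0,\qquad \eta_i=\delta_i^2S,\qquad \kappa_i=\max\{1,\eta_i\},\qquad i=0,\dots,I, \tag{3}$$

where $I$ is the first index with $\delta_I\le1/S$.

A *cube of level $i$* is a half-open dyadic cube of side $\delta_i$, and $\bar B$ denotes the closure of a cube $B$. The level-0 cubes that meet $[0,1]^n$ are called *windows*. Draw independent uniform numbers $U_s\in[0,1]$, and say that scenario $s$ is *sampled at level $i$* if $U_s\le\kappa_i^{-2}$.

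A scenario is *critical* for a window with center $x_0$ if no pattern is feasible at $b=r-Tx_0+\Gamma^2\delta_0\mathbf 1$. Decreasing $b$ preserves feasibility, so a scenario that is not critical is feasible throughout the closed window.

For a cube $B$ of level $i$ inside a window, let $\mathcal H(B)$ consist of:

- the bounding hyperplanes of $B$;
- the walls that are binding somewhere in $\bar B$ and belong to scenarios sampled at level $i$;
- if $i\ge1$, all members of $\mathcal H(B')$, where $B'$ is the parent cube of $B$;
- if $i=0$, the hyperplanes of $X$ and all walls of the critical scenarios.

Each face of $\mathcal H(B)$ inside $B$ is entirely feasible or entirely infeasible. The feasible faces are the *nodes of level $i$*. They partition the feasible set and refine the nodes of level $i-1$. The *score* of a node is the least value of $F$ at the vertices of its closure.

**Algorithm DBVS.**

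**Step 0: Initialization Step.** Put $i=0$. Let $L_0$ contain the nodes of every window $B$ with $|\mathcal H(B)|\le H$.

**Step 1: Fathoming Step.** Compute the scores of the nodes in $L_i$, and retain at most $H^n$ nodes having the least scores. If $i=I$, go to Step 3.

**Step 2: Partitioning Step.** Cut each retained node by the $n$ hyperplanes that bisect its cube. For each resulting face $P$, lying in a cube $B$ of level $i+1$, find the members of $\mathcal H(B)$ that meet $P$ without containing it. If there are at most $H$ of them, cut $P$ by them and put the resulting nodes in $L_{i+1}$. Otherwise discard $P$. Increment $i$ and return to Step 1.

**Step 3: Termination Step.** Apply enumeration to the closed cube of each retained node, skipping cubes met by more than $H$ breaks. Return the best feasible point found, along with its recourse solutions. If none is found, report infeasibility. □

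**Proposition 2. (Main result).** *There are absolute constants $C_0$ and $C_0'$ such that, under A1–A3, Algorithm DBVS always stops within $S\,\Gamma^{O(n)}$ arithmetic operations and comparisons. With probability at least $1-3/\Gamma$, it returns an optimal solution of SMIP or correctly reports infeasibility.*

The time bound is immediate. There are $O(\Gamma)$ levels. Each node that is generated is described by at most $(I+1)(H+n)$ hyperplanes, so $\Gamma^{O(n)}$ nodes and vertices are generated in total. Evaluating one scenario at a point, or finding its walls that are binding in a cube, takes $\Gamma^{O(n)}$ operations. The probability bound is proved in Section 3.

**Corollary 1.** *Suppose that all block dimensions, including the numbers of rows, are at most $k$, and that $u$ is restricted to the unit cube. Let the constraint matrices be integral, and let their entries and the nominal recourse costs be bounded by $\Delta$ in absolute value. Add independent $N(0,\sigma^2)$ noise, $0<\sigma\le1$, to the entries of $c$, $g_s$, and $r_s$. Then, for any $\zeta\in(0,1)$, the perturbed problem is solved exactly with probability at least $1-\zeta$ in*

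$$\varphi(k,\Delta)\;S\,\Big(\frac{\ln 2S}{\sigma\zeta}\Big)^{O(n)}$$

*operations, for a computable function $\varphi$.*

*Proof.* Cramer's rule bounds the multipliers in A1 in terms of $k$ and $\Delta$. Compare the standard normal density with one proportional to $e^{-h}$. Here $h$ is even, $h(t)=t^2/2$ on $[0,t_0]$, and $h''$ decreases continuously from 1 to 0 on $[t_0,t_0+1]$ and vanishes thereafter.

For a suitable $t_0=O(\sqrt{\ln(2kS/\zeta)})$, the two joint laws of the data differ by at most $\zeta/2$ in total variation. The new law satisfies A1–A3 with $\Gamma\ge6/\zeta$ equal to a function of $(k,\Delta)$ times $\ln(2S)/(\sigma\zeta)$. Apply Proposition 2. □

## 3. Probabilistic analysis of the algorithm

The scales in (3) balance two errors. Over a cube of side $\delta$, the expected objective departs from an affine function by about $\eta=\delta^2S$. About $\kappa^2$ unsampled walls are binding in a node, and their jumps cause a fluctuation of about $\kappa$. We show that scores are accurate to this order, and that few nodes come this close to the optimum.

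We write $\alpha\lesssim\beta$ if $\alpha\le\Gamma^C\beta$ for an absolute constant $C$ that is independent of $C_0$ and $C_0'$. An event is *rare* if its probability is $O(\exp(-\Gamma^4))$. The *grid* is $\delta_I\mathbb Z^n\cap[0,2]^n$. It has at most $\exp(\Gamma^2)$ points, and every union bound below involves at most $\exp(\Gamma^3)$ rare events.

We use Chernoff's bounds in the following form. Outside a rare event, a sum of independent indicators with mean $t$ is at most $2t+\Gamma^5$. If $t\ge\Gamma^5$, it is also at least $t/2$.

### 3.1. Intensity of binding walls

By A2, a translation of norm at most $1/\Gamma$ changes a density by at most a factor of 3. Given $g$, each one- or two-dimensional orthogonal projection of $r$ has a $\Gamma$-Lipschitz log-density, and hence a density bounded by $\Gamma^2$.

Call a scenario *singular* on a convex set $D$ if $r-TD$ meets the intersection of two distinct breaks in $b$-space. If $D$ is fixed and has diameter at most $\delta$, then

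$$P(\text{a break meets }D)\lesssim\delta,\qquad P(\text{the scenario is singular on }D)\lesssim\delta^2. \tag{4}$$

If the scenario is not singular on $D$, a wall that is binding somewhere in $D$ is binding on its entire intersection with $D$. Indeed, that intersection lies in a single face.

Fix a window with center $x_0$. For a wall $\omega=(y,\nu,\beta)$ of scenario $s$, let $Z_\omega(g)$ be the part of its hyperplane in $b$-space on which it is binding. With $p_s$ the density of $(r_s,g_s)$ and $db$ denoting surface measure, define

$$\rho_\omega(x)=\int\!\!\int_{Z_\omega(g)}p_s(b+T_sx,g)\,db\,dg,\qquad N(h)=\sum_s\sum_\omega\rho_\omega(x_0)\,|\nu^TT_sh|. \tag{5}$$

Then $N$ is a deterministic seminorm with $N(h)\lesssim S|h|$. It may be very anisotropic, and the algorithm never computes it. Put

$$D(x,w,\delta)=\{z: N(z-x)\le w,\ |z-x|\le\delta\}.$$

**Proposition 3.** *(a) Let the segment $[x,x+h]$ lie within distance $\Gamma^{-2}$ of $x_0$. The expected number of scenarios having a wall that crosses it at a binding point is at most $3N(h)$. The expected number having a wall that crosses it at a firm point is at least $N(h)/(9\Gamma)$.*

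*(b) Let $x$ lie in the closed window, and let $w>0$ and $0<\delta\le\Gamma^{-4}$. The expected number of scenarios having a wall that is binding somewhere in $D(x,w,\delta)$ is $\lesssim w+\delta^2S$.*

*(c) Call a scenario two-sided on $[x,z]$ if two of its walls cross this segment and satisfy $\nu_1^TT(z-x)>0>\nu_2^TT(z-x)$. This event has probability $\lesssim|z-x|^2$.*

*(d) Let $|z-x|\le\Gamma^{-5}$. Suppose that a scenario is feasible at $x$, is not two-sided on $[x,z]$, and has a wall crossing this segment at a firm interior point. Then $y(x)$ costs at least $f(z)+3\tau/4$ at $z$.*

*Proof.* (a) Substituting $r=b+T(x+th)$ shows that $\omega$ crosses the segment at a binding point with probability

$$|\nu^TTh|\int_0^1\rho_\omega(x+th)\,dt.$$

The integrand is within a factor of 3 of $\rho_\omega(x_0)$. This gives the upper bound.

Replacing $g$ by $g+\tau(\mathbf 1-2y)$ adds to the cost of every pattern $\tau$ times its Hamming distance from $y$, up to a common constant. This translation has norm at most $1/\Gamma$, and it turns binding points of $\omega$ into firm points. Thus firm crossings are at least one third as likely as binding crossings. A scenario has at most $\Gamma$ walls, and the lower bound follows.

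(b) By Auerbach's lemma, $D(x,w,\delta)$ lies in a parallelotope $\{x+\sum_jt_je_j:|t_j|\le1\}$ with $N(e_j)\le w$ and $|e_j|\le\delta$. A wall meeting this parallelotope almost surely crosses one of its at most $\Gamma^2$ edges. Unless the scenario is singular on the parallelotope, a wall that is binding in it is also binding at that crossing. Apply (a) and (4).

(c) Put $v=T(z-x)$, and consider one pair of walls with $\nu_1^Tv>0>\nu_2^Tv$. Since both normals are nonnegative, their angle $\theta$ lies in $(0,\pi/2]$. Therefore

$$|\nu_1^Tv|\le|(\nu_1-\nu_2)^Tv|\le\sqrt2\,|v|\sin\theta.$$

If both walls cross the segment, the projection of $r$ onto the span of the normals lies in a fixed parallelogram of area $|\nu_1^Tv||\nu_2^Tv|/\sin\theta\le\sqrt2|v|^2$. Sum over the pairs of walls.

(d) Since the scenario is not two-sided, the set of feasible patterns either only shrinks or only grows from $x$ to $z$. Let $y'$ be the pattern of the firm wall. Any other pattern that is feasible at the crossing costs at least $\tau$ more than $y'$ there. Wherever both are feasible on the segment, it therefore costs at least $\tau-2\Gamma^2|z-x|\ge3\tau/4$ more.

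If the set shrinks, $y'$ is feasible at $x$ but not at $z$. Were $y(x)$ feasible at $z$, it would differ from $y'$ and be feasible at the crossing. It would then cost more than $y'$ at $x$, which is impossible. Hence $y(x)$ has infinite cost at $z$.

If the set grows, $y'$ is infeasible at $x$, so $y(x)\ne y'$. Both patterns are feasible at the crossing and at $z$, and the assertion follows. □

### 3.2. Geometry and scores of the nodes

Call a window *viable* if its expected number of critical scenarios is at most $3\Gamma^4$. Within a window, $N$ always denotes the seminorm (5) of that window. We omit the level index from $\delta$, $\eta$, and $\kappa$.

**Proposition 4.** *Outside a union of rare events, only viable windows have feasible points in their closures, each viable window has $\lesssim1$ critical scenarios, and every cube $B$ of every level in a viable window has the following properties.*

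*(a) The number of scenarios having a break that meets $\bar B$ is $\lesssim\delta S$.*

*(b) For all $x\in\bar B$ and $R\ge1$, the number of members of $\mathcal H(B)$ that meet $\{z\in\bar B:N(z-x)\le R\kappa^2\}$ is $\lesssim R$.*

*(c) If $x$ and $z$ lie in the closure of one node in $B$, then $N(z-x)\lesssim\kappa^2$.*

*Proof.* A scenario having no feasible pattern at $r-Tx_0-\Gamma^2\delta_0\mathbf 1$ is infeasible throughout the closed window. This event differs from being critical by a translation of $r$ of norm at most $1/\Gamma$, so it is at least one third as likely. By independence, a window that is not viable has a feasible point in its closure with probability at most $\exp(-\Gamma^4)$.

The bound on critical scenarios follows from Chernoff's bound. So does (a), by (4) and $\delta S\ge1/2$.

(b) Rounding $x$ to the grid changes $N(z-x)$ by $\lesssim1$. It therefore suffices to treat grid points $x$ and powers of two $R\lesssim S$. The bounding hyperplanes, the hyperplanes of $X$, and the walls of critical scenarios number $\lesssim1$.

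Every other member was added for $B$ or an ancestor of $B$, say $B_j$ of level $j$, from a scenario sampled at that level. By (4), the expected number of such scenarios that are singular on $\bar B_j$ is $\lesssim\kappa_j^{-2}\eta_j\le1$. Their actual number, summed over $j$, is thus $\lesssim1$.

If a wall of any remaining scenario meets the set in (b), it is binding at a point of that set. This scenario is also sampled at the level of $B$, because the samples are nested. By Proposition 3(b), the expected number of these scenarios is $\lesssim\kappa^{-2}(R\kappa^2+\eta)\lesssim R$. Apply Chernoff's bound, and recall that a scenario has at most $\Gamma$ walls.

(c) By continuity, we may take $x$ and $z$ in the node itself. Round them to vertices $\tilde x,\tilde z$ of the level-$I$ cubes that contain them. Suppose that $N(\tilde z-\tilde x)\ge\Gamma^C\kappa^2$ for a large constant $C$.

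By Proposition 3(a) and a union bound over pairs of grid points, at least $\Gamma^{C-1}/18$ sampled scenarios have a wall crossing $[\tilde x,\tilde z]$ at a binding point. These walls belong to $\mathcal H(B)$. By (a), only $\lesssim1$ scenarios have a break meeting either of the two closed level-$I$ cubes. For large $C$, some member of $\mathcal H(B)$ therefore strictly separates $x$ from $z$, a contradiction. Since rounding changes $N$ by $\lesssim1$, (c) follows. □

**Proposition 5.** *There is an absolute constant $C_1\ge0$, independent of $C_0$ and $C_0'$, such that the following holds outside a union of rare events. For every node $P$ and every $x\in P$, the score of $P$ is at most $F(x)+\Gamma^{C_1}\eta$.*

*Proof.* Let $B$ be the cube of $P$, and write $x=\sum_j\alpha_jv_j$ as a convex combination of the vertices of $P$. These vertices are feasible because the feasible set is closed. It suffices to show that

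$$\sum_s\Big(\sum_j\alpha_jf_s(v_j)-f_s(x)\Big)\lesssim\eta. \tag{6}$$

First suppose that $\eta\le1$, so that every scenario is sampled. A wall that is binding at a point of $P$ then belongs to $\mathcal H(B)$, and hence contains $P$. By Proposition 1(b), each $f_s$ is $\Gamma^2$-Lipschitz on $P$. Lower semicontinuity gives $f_s(v_j)-f_s(x)\lesssim\delta$. The term of scenario $s$ in (6) vanishes if none of its breaks meets $\bar B$. Proposition 4(a) now gives (6).

Next suppose that $\eta>1$. Let $\tilde f_s=f_s$ where $f_s<\infty$ and $|g_s|\le\Gamma^6$, and let $\tilde f_s=0$ otherwise. Then $|\tilde f_s|\lesssim1$. By A3, we may assume that $\tilde f_s=f_s$ at all feasible points. Put

$$Q=\sum_sE\tilde f_s,\qquad G=\sum_s\tilde f_s-Q.$$

The expectation $E\tilde f_s(x)$ is the integral of a bounded function of $(b,g)$ against $p_s(b+T_sx,g)$. Differentiating the density and using A2 gives $|\nabla Q|\lesssim S$ and $\|\nabla^2Q\|\lesssim S$. Hence

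$$\sum_j\alpha_jQ(v_j)-Q(x)\lesssim\delta^2S=\eta.$$

Consider grid points $z,z'\in\bar B$ with $N(z-z')\lesssim\eta^2$. By Propositions 1(b) and 3(a), the variance of $G(z)-G(z')$ is $\lesssim N(z-z')+\delta^2S\lesssim\eta^2$. Bernstein's inequality gives $|G(z)-G(z')|\lesssim\eta$ outside a rare event.

By Proposition 4(a), rounding a point to the grid changes all but $\lesssim1$ of the $\tilde f_s$ by $\lesssim1/S$. It therefore changes $G$ by $\lesssim1$. With Proposition 4(c), we obtain $|G(v_j)-G(x)|\lesssim\eta$ for every $j$, which proves (6). □

### 3.3. Number of near-optimal nodes

Put $\mu=\Gamma^{-3}$. We say that *growth holds* if SMIP has an optimal solution $x^*$ such that

$$F(x)\ge F^*+\mu S|x-x^*|^2,\qquad\forall x\in X. \tag{7}$$

**Proposition 6.** *The probability that SMIP is feasible and growth fails is at most $1/\Gamma$.*

*Proof.* Condition on scenario data for which SMIP is feasible, and let $\Psi=S^{-1}\sum_sf_s$ on $X$. Let $\mathcal G$ be the set of vectors $c$ for which growth holds. It is closed, by compactness and lower semicontinuity. On $\mathcal G$ the optimum $x^*(c)$ is unique, and we define $\vartheta(c)=c+2\mu x^*(c)$.

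The map $\vartheta$ is onto. Given $c'$, let $\hat x$ minimize $\Psi(x)-\mu|x|^2+c'^Tx$ over $X$. Then (7) holds for $c=c'-2\mu\hat x$ with $x^*=\hat x$.

It is also 1-Lipschitz. Adding (7) for two vectors $c_1,c_2\in\mathcal G$ with optima $x_1,x_2$ gives $(c_1-c_2)^T(x_1-x_2)\le-2\mu|x_1-x_2|^2$. This implies $|\vartheta(c_1)-\vartheta(c_2)|\le|c_1-c_2|$.

By the area formula, the density $p$ of $c$ satisfies $\int_{\mathcal G}p(\vartheta(c))\,dc\ge1$. Since $|\vartheta(c)-c|\le2\mu\sqrt n$, A2 yields

$$P(c\in\mathcal G)\ge\exp(-2\mu\sqrt n\,\Gamma)\ge1-1/\Gamma.\qquad\square$$

Growth confines the near-optimal points to a few cubes. One cube may nevertheless contain a number of nodes that is a power of $S$. The next result removes this difficulty.

Fix a viable window and a level, and define the norm

$$\|h\|=\max\{N(h)/\kappa^2,\ |h|/\delta\}.$$

Let $\mathcal Z$ be a deterministic maximal subset of the closed window whose points are at distance greater than 1 from each other in this norm. The unit balls around these points cover the closed window. Since $\|h\|\lesssim S|h|$, we have $|\mathcal Z|\le\exp(\Gamma^2)$.

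Call $\bar x\in\mathcal Z$ *competitive* if growth holds and the unit ball $D(\bar x,\kappa^2,\delta)$ contains a feasible point $x$ with $F(x)\le F^*+\Gamma^{C_1}\eta$.

**Proposition 7.** *If $C_0$ is sufficiently large, the expected number of competitive points is at most $\Gamma^{O(n)}$.*

*Proof.* We modify the instance at random so that a competitive point ends up near the optimum, while the law of the instance changes little. Fix $\bar x\in\mathcal Z$, and put

$$a_1=C_1+7,\qquad\delta'=\Gamma^{a_2}\delta,\qquad w=\Gamma^{a_3}\kappa^2,\qquad\pi=\Gamma^{a_1}\kappa/w.$$

The absolute constants $a_2$, $a_3$, and $C_0$ are taken sufficiently large, in this order. The constants hidden in $\lesssim$ do not depend on them. In particular, we may assume $\delta'\le\Gamma^{-5}$, $w\ge\delta'^2S$, and $\pi\le1$. Write $D=D(\bar x,\kappa^2,\delta)$ and $D'=D(\bar x,w,\delta')$.

*(i) The modification.* For a scenario that is feasible at $\bar x$, put $\bar y=y(\bar x)$ and define

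$$\Theta(r,g)=\big(r,\ g+\tau(\mathbf 1-2\bar y)\big).$$

Up to a constant, which we drop, this adds to the cost of each pattern $\tau$ times its Hamming distance from $\bar y$. Afterwards $\bar y$ is the unique optimal pattern at $\bar x$, so $\Theta$ is injective. It is a piecewise translation by vectors of norm at most $1/\Gamma$. Hence, for every event $\mathcal E$ in its domain and every event $\mathcal E'$,

$$P(\Theta(\mathcal E))\le3P(\mathcal E),\qquad P(\Theta^{-1}(\mathcal E'))\le3P(\mathcal E'). \tag{8}$$

Call a scenario *eligible* if the following three conditions hold:

- it is feasible at $\bar x$;
- it has a wall that is binding somewhere in $D'$;
- neither it nor its image under $\Theta$ has a wall that is binding in $D$.

Let $\mathcal E_s$ be the event that scenario $s$ is eligible. Proposition 3(b) gives

$$\sum_sP(\mathcal E_s)\lesssim w. \tag{9}$$

Apply $\Theta$ to each eligible scenario independently with probability $\pi$, and denote the resulting objective by $F'$. Feasibility is unaffected.

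For a modified scenario, $f'\ge f$ everywhere and $f'(\bar x)=f(\bar x)$. Proposition 1(b) then gives $f'\le f+2\Gamma^2\delta$ on $D$. By (9), the number of modified scenarios is $\lesssim\Gamma^{a_1}\kappa$ outside a rare event. Thus

$$F'\ge F\ \text{ on }X,\qquad F'(x)-F(x)\lesssim\Gamma^{a_1}\kappa\delta\ \text{ for feasible }x\in D. \tag{10}$$

*(ii) The modification penalizes points that are distant in $N$.* Let $\tilde z$ be a grid point with $|\tilde z-\bar x|\le\delta'$ and $N(\tilde z-\bar x)\ge w$. The initial part of $[\bar x,\tilde z]$ of $N$-length $w$ lies in $D'$. By Proposition 3(a), the expected number of scenarios having a firm crossing in its interior is at least $w/(9\Gamma)$. Exclude from these the scenarios of the following four kinds.

- Those that are infeasible at $\bar x$. Their expected number is $\lesssim1$, by viability.
- Those having a binding wall in $D$ before or after applying $\Theta$. Their expected number is $\lesssim\kappa^2$, by Proposition 3(b) and (8).
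- Those that are two-sided on $[\bar x,\tilde z]$. Their expected number is $\lesssim\delta'^2S$, by Proposition 3(c).
- Those having a break within distance $\sqrt n\,\delta_I$ of $\tilde z$. Their expected number is $\lesssim1$, by (4).

For large $a_3$, at least $w/\Gamma^2$ scenarios remain in expectation, and all of them are eligible. Outside a rare event, at least $\Gamma^{a_1-2}\kappa/2$ of them are modified.

For each of these, Proposition 3(d) shows that $\bar y$ costs at least $f(\tilde z)+3\tau/4$ at $\tilde z$. By the fourth exclusion, $\bar y$ costs at least $f(z)+\tau/2$ at every $z$ within distance $\sqrt n\,\delta_I$ of $\tilde z$. All other patterns have become more expensive by at least $\tau$, so $f'(z)\ge f(z)+\tau/2$ at such points.

Take a union bound over $\tilde z$ and round $z$ to the grid. We obtain

$$F'(z)\ge F(z)+\tfrac14\Gamma^{C_1+3}\kappa\quad\text{if }z\in X,\ |z-\bar x|\le\delta'/2,\ N(z-\bar x)\ge2w. \tag{11}$$

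*(iii) The optimum moves near $\bar x$.* Suppose that $\bar x$ is competitive, with witness $x\in D$, and that (10) and (11) hold. For large $C_0$, the difference $F'(x)-F(x)$ in (10) is at most $\kappa$. Since $F(x)\le F^*+\Gamma^{C_1}\kappa$, every $z$ covered by (11) satisfies $F'(z)>F'(x)$.

Now let $z\in X$ with $|z-\bar x|>\delta'/2$. Applying (7) to $x$ gives $|x^*-\bar x|\lesssim\delta$. For large $a_2$ we thus have $|z-x^*|\ge\delta'/4$, and so

$$F'(z)\ge F^*+\Gamma^{2a_2-3}\eta/16.$$

On the other hand, $\kappa\delta\le2\eta$, so (10) gives $F'(x)-F^*\lesssim\Gamma^{a_1}\eta$. For large $a_2$, we again obtain $F'(z)>F'(x)$.

Let $\mathcal A_{\bar x}$ be the event that an instance is feasible and all its optimal solutions lie in $D(\bar x,2w,\delta')$. Let $P'$ be the law of the modified instance. We have shown that

$$P(\bar x\text{ is competitive})\le P'(\mathcal A_{\bar x})+\exp(\Gamma^3-\Gamma^4). \tag{12}$$

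*(iv) The law changes little.* Under $P'$ the scenarios are still independent. Scenario $s$ has density $(1+\psi_s)p_s$, where

$$\psi_s=-\pi\,1_{\mathcal E_s}+\pi\,\frac{p_s\circ\Theta^{-1}}{p_s}\,1_{\Theta(\mathcal E_s)}.$$

Thus $E\psi_s=0$ and $|\psi_s|\le3\pi$. By (8), $P(\psi_s\ne0)\le4P(\mathcal E_s)$.

Put $\lambda=\Gamma^4$. For large $a_3$ we have $\lambda|\psi_s|\le1$, and therefore

$$E(1+\psi_s)^\lambda\le Ee^{\lambda\psi_s}\le1+\lambda^2E\psi_s^2\le\exp\big(36\lambda^2\pi^2P(\mathcal E_s)\big).$$

Note that $\pi^2w=\Gamma^{2a_1-a_3}$. By (9), the likelihood ratio $\prod_s(1+\psi_s)$ has $L^\lambda$-norm at most 2 for large $a_3$. Hölder's inequality yields

$$P'(\mathcal A_{\bar x})\le2P(\mathcal A_{\bar x})^{1-1/\lambda}\le6P(\mathcal A_{\bar x})+6e^{-\lambda}. \tag{13}$$

*(v) Summation.* If $\mathcal A_{\bar x}$ occurs, then $\bar x$ lies within $\|\cdot\|$-distance $R=\max\{2\Gamma^{a_3},\Gamma^{a_2}\}$ of every optimal solution. The points of $\mathcal Z$ are separated, so a volume comparison shows that at most $(2R+1)^n$ of these events occur at once. Hence

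$$\sum_{\bar x\in\mathcal Z}P(\mathcal A_{\bar x})\le(2R+1)^n.$$

Summing (12) and (13) over $\mathcal Z$ completes the proof. □

### 3.4. Proof of the main result

*Proof of Proposition 2.* Fix $C_0$ as in Proposition 7. There are $\Gamma^{O(n)}$ windows and $O(\Gamma)$ levels. By Markov's inequality, with probability at least $1-1/\Gamma$, the total number of competitive points over all viable windows and all levels is $\Gamma^{O(n)}$.

The rare events of Propositions 4 and 5 have total probability at most $1/\Gamma$. So does the exceptional event of Proposition 6. Assume that none of these three failures occurs. If SMIP is infeasible, the algorithm reports this. Otherwise growth holds. Let $P_i$ be the node of level $i$ that contains $x^*$.

We first show that $P_i$ survives Step 1 whenever it is generated. By Proposition 5, its score is at most $F^*+\Gamma^{C_1}\eta_i$. Any node whose score is this small has a vertex in the unit ball around a competitive point of its window.

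Such a ball meets at most $4^n$ closed cubes $\bar B$ of level $i$. By Proposition 4(b), only $\lesssim1$ members of $\mathcal H(B)$ meet its intersection with $\bar B$. A node whose closure meets this convex intersection is determined by its position relative to those members. An arrangement of $h$ hyperplanes has at most $(2h+1)^n$ faces. Thus only $\Gamma^{O(n)}$ nodes have such a small score, and this number is below $H^n$ for large $C_0'$.

It remains to check the three limits of size $H$.

- In Step 0, a window has $N$-diameter $\lesssim S\le\delta_0^{-2}\kappa_0^2$. Proposition 4 gives $|\mathcal H(B)|\lesssim\delta_0^{-2}$ for the window that contains $x^*$.
- In Step 2, $P_i$ has $N$-diameter $\lesssim\kappa_i^2\le16\kappa_{i+1}^2$. By Proposition 4(b), each face obtained by bisection is met by $\lesssim1$ members of the new arrangement.
- In Step 3, Proposition 4(a) shows that $\lesssim1$ breaks meet the closed cube of $P_I$.

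For large $C_0'$, none of these limits is exceeded. Hence $P_I$ is retained, and enumeration in its cube finds an optimal solution. □

## 4. Illustrative examples

### 4.1. Comparison with convex hull bounds

Algorithm DBVS fathoms nodes by score and not by a valid lower bound. The next example shows that the standard bounds cannot achieve the same running time.

For a convex set $P\subseteq X$, the *hull bound* is the infimum over $P$ of $S\,c^Tx+\sum_s\mathrm{co}_Pf_s(x)$, where $\mathrm{co}_P$ denotes the convex envelope on $P$. It is at least as strong as the node bounds of [13] and [4].

Let $X=[0,1]^n$ and

$$f_s(x)=\min\{g_s^Ty:(1+3\ln S)\,y_j\ge r_{sj}-x_j,\ \forall j,\ y\in\{0,1\}^n\}. \tag{14}$$

Take nominal values $r_{sj}=1/2$ and $g_{sj}=c_j=1$, and add independent logistic noise of a small fixed scale $\sigma$. For fixed $n$, A1–A3 hold with $\Gamma=O(\ln S)$. Hence DBVS takes $S(\ln S)^{O(n)}$ operations.

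**Proposition 8.** *In this example, fix $n$, a sufficiently small $\sigma$, and $c\in[1/2,3/2]^n$. With probability tending to one as $S\to\infty$, every cover of $X$ by convex sets whose hull bounds are at least $F^*$ has $\Omega\big((S/\ln^2S)^{n/4}\big)$ members.*

*Proof.* Put $\epsilon=\ln S/\sqrt S$. With probability tending to one, all $r_{sj}\le1+3\ln S$. Up to a constant, $f_s(x)$ then equals $\sum_jg_{sj}^+1\{x_j<r_{sj}\}$. By the standard uniform deviation bound for Vapnik–Chervonenkis classes, $F/S$ is, up to a constant, uniformly within $o(\epsilon)$ of the smooth function

$$\sum_j\big(c_jx_j+E[g_{1j}^+]\,P(r_{1j}>x_j)\big).$$

For small $\sigma$, each summand is smaller at $0.6$ than at $0$ or $1$. This function therefore has an interior minimizer. On the ball of radius $\sqrt\epsilon$ around it, $F\le F^*+C\epsilon S$, where $C$ is independent of $S$.

Suppose that a member of the cover contains two points $x\pm h$ of this ball with $h_j=\|h\|_\infty=C'\epsilon$. Consider the scenarios for which

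$$r_{sj}\in(x_j,x_j+h_j),\qquad g_{sj}\ge1/2,\qquad|r_{sk}-x_k|>h_j,\ \forall k\ne j.$$

By the same uniform bound, there are at least $\gamma C'\epsilon S$ of them, where $\gamma>0$ is independent of $S$, $x$, and $C'$. For each, the average of $f_s(x+h)$ and $f_s(x-h)$ is at most $f_s(x)-1/4$.

The hull bound is thus at most $F^*+(C-\gamma C'/4)\epsilon S$, which is below $F^*$ for large $C'$. Every member of the cover therefore meets the ball in a set of diameter $O(\epsilon)$, and $\Omega(\epsilon^{-n/2})$ members are needed. □

The example is separable and is easy for a special-purpose method. It serves only to show that no branching rule makes these bounds efficient, even after perturbation.

### 4.2. Dependence on the noise level

**Proposition 9.** *Suppose that some algorithm solves all instances satisfying A1–A3 with probability at least $2/3$ in time $\varphi(n)(S\Gamma)^{o(n)}$, for a computable function $\varphi$. Then, in the same model of computation, the existence of an $n$-clique in a graph with $M+1$ vertices can be decided in randomized time $\varphi'(n)M^{o(n)}$, for a computable function $\varphi'$.*

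*Proof.* Number the vertices $0,\dots,M$, and let $X=[0,1]^n$. For each pair $j<k$ and each ordered pair $(v,v')$ of equal or nonadjacent vertices, create a scenario that forbids

$$|x_j-v/M|<\frac{3}{4M}\quad\text{together with}\quad|x_k-v'/M|<\frac{3}{4M}.$$

The complement of this box is a disjunction of four inequalities. It is modeled by four binary variables with sum at least one, and four linking rows such as $x_j\le(v-3/4)/M+2(1-y_1)$. There are $S\le n^2(M+1)^2$ scenarios.

Take zero nominal costs and add logistic noise of scale $M^{-2}$, so that $\Gamma=O(M^2+2^n)$. For large $M$, with probability at least $0.99$, every right-hand side moves by less than $1/(4M)$. Each forbidden box then contains the closed box of half-width $1/(2M)$ about its center, and contains no other point with coordinates in $\mathbb Z/M$.

A clique therefore gives a feasible point. Conversely, rounding $Mx$ for a feasible $x$ gives a clique. □

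Such a clique algorithm is ruled out, in the usual model of computation, by the randomized exponential time hypothesis [5]. Without noise, the same reduction shows that (1) is W[1]-hard in $n$, with recourse blocks of constant size.

## 5. Summary and conclusion

We have shown that two-stage stochastic programs having mixed-integer variables in both stages can be solved exactly, with high probability, in $S\,\Gamma^{O(n)}$ operations under the perturbation model A1–A3. For fixed block dimensions, coefficient bounds, and noise level, this is linear in the number of scenarios up to logarithmic factors. The result allows scenario-dependent matrices, discontinuous recourse functions, and infeasible recourse. It rests on two facts: vertex values approximate the minimum over each node, and few nodes are near-optimal at any scale.

The result has three limitations. The solution comes with a probability guarantee and no certificate. The bound is exponential in the block dimensions, its constants have not been optimized, and we report no computational experience. The proof also requires perturbed costs as well as perturbed right-hand sides.

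Two questions remain for this general class. One is whether perturbing the right-hand sides alone suffices. The other is whether optimality can be certified in comparable time, which by Proposition 8 would require bounds stronger than scenario-wise convex hulls.
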